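# A Conservation Law for Spurious Fit in Synthetic Business Cycle Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much spurious fit survives the Hamilton filter when the form of the trends is unknown. Suppose the treated series has stationary increments and is independent of $N$ donors. We show that the expected $R^2$ of its cycle on theirs, summed over all lag orders of the filter, is at most $hN$, where $h$ is the filter's horizon. For $h=1$ the sum is generically exactly $N$. The law holds at every sample size, without moment or mixing conditions. No preassigned lag order is safe, but an order drawn from $\{1,\dots,P\}$ has expected spurious fit at most $hN/P$, and no data-driven rule improves this constant for large $P$. When all units must share one order, a threshold appears at a logarithmic number of lags. When the cycles do comove, randomization reduces whatever remains of the unit-specific trends to a ridge penalty on the weights.

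## 1 Introduction

Two unrelated trending economies can look alike for decades. A synthetic control fitted to their levels then reports a resemblance that says nothing about the counterfactual. Shi, Xi, and Xie (2025) call this the spurious synthetic control problem. Their remedy, the *synthetic business cycle* (SBC), regresses each series on $p$ of its own lags, dated at least $h$ periods back, as in Hamilton (2018). Only the residuals are matched across units.

The theory behind this remedy assumes that the regression consistently recovers a stationary cycle. That is a large-sample property of a fixed model. A researcher has one sample, does not know the model, and must choose $p$. What protection does the filter give regardless of the trend?

At a preassigned $p$ it gives essentially none. The cycles of two independent units can be almost perfectly correlated, including at the values $h=4$, $p=2$ used in the SBC applications. The failures at different lag orders, however, draw on a common budget. Let $R^2(p)$ be the fit of the treated unit's cycle on the cycles of $N$ unrelated donors. For every treated series with stationary increments,

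$$
\sum_{p=0}^{\infty}\mathbb E\,R^2(p)\le hN, \tag{1}
$$

and equality holds for $h=1$ under a rank condition. For $h=1$, white noise and a random walk therefore generate the same total spurious fit. Persistence only determines where it falls. The term $p=0$ is the classical nonsense regression.

We draw three consequences. First, choosing the lag order at random is asymptotically minimax for spurious fit. Second, using the same order for all units has a price: with $n$ observations the range of orders must then grow faster than $\log n$, whereas any divergent range suffices for separate draws. Third, in a panel with real common cycles, randomization keeps their covariance and removes the accidental covariance of the trends.

**Literature review.** Nonsense regression goes back to Yule (1926), Granger and Newbold (1974), and Phillips (1986). Ernst, Shepp, and Wyner (2017) compute the mean squared correlation of two independent Brownian paths, about $0.2405$. Autoregressive prewhitening is studied by Haugh (1976) and Hong (1996) for stationary series, and by Wang and Hafner (2018) for persistent ones. Hamilton (2018) treats integrated series and polynomial trends, and Hamilton, Ma, and Xi (2026) apply the filter to panels that mix stationary and nonstationary variables. These guarantees for filtering are asymptotic and concern specified classes of models. To our knowledge, (1) is the first that is finite-sample and distribution-free. For synthetic controls, Masini and Medeiros (2022) show the role of cointegration, and Liu and Xu (2026) interpolate between matching levels and matching differences.

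Two older ideas enter our proof. Prediction errors of successive orders are orthogonal when suitably dated. This underlies the classical bound $\sum_p|\varphi_p(z)|^2\mu(\{z\})\le1$ for the orthonormal polynomials of a measure $\mu$ on the circle (Simon, 2005), which is a population ancestor of (1). The other idea is that a stationary series can be shifted against an independent one without changing their joint law. Harris (2020) and Yuan and Shou (2024) use it to build finite-sample tests of independence. Those tests calibrate a statistic, whereas (1) bounds its size.

**Organization.** Section 2 describes the method and the failure of fixed lag orders. Section 3 states the conservation law and its consequences. Section 4 presents the designs behind the lower bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2 Synthetic Business Cycle Method

### 2.1 Setup and Procedure

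Let $Y_{i,t}$ be the untreated outcome of unit $i=1,\dots,N+1$. Unit 1 is treated after $T_0$. Every regression uses the same $n$ dates $\mathcal T=\{T_0-n+1,\dots,T_0\}$, and earlier observations serve as lags. For a sequence $x$, let $[x]_k\in\mathbb R^n$ be the vector $(x_{t+k})_{t\in\mathcal T}$ minus its mean. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm, and $L$ for the lag operator.

A *filter of order* $p$ is a real polynomial

$$
a(z)=1-\sum_{j=h}^{h+p-1}\alpha_jz^j,
$$

which we identify with its coefficient vector. The Hamilton filter $\hat a_i$ minimizes $|[a(L)Y_i]_0|$. The estimated cycle $\hat c_i(p)=[\hat a_i(L)Y_i]_0$ is thus the residual from least squares on a constant and $p$ lags. Put $\hat\sigma_i^2(p)=|\hat c_i(p)|^2/n$.

Let $Z$ be the $n\times N$ matrix of donor cycles, with centered columns and rank $N$, and let $\hat\Sigma=Z'Z/n$. Holding $Z$ fixed as $p$ varies, define

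$$
\hat w(p)=(Z'Z)^{-1}Z'\hat c_1(p),\qquad R^2(p)=\frac{|Z\hat w(p)|^2}{|\hat c_1(p)|^2}.
$$

Normalized quantities are set to zero when a cycle vanishes. For $T_0<t\le T_0+h$, the SBC counterfactual is the treated unit's own trend forecast plus $\hat w(p)'z_t$, where $z_t$ collects the donors' cycles at $t$. Constraints on the weights can only lower the fit, so upper bounds on $R^2(p)$ also cover simplex weights.

### 2.2 Fixed Lag Orders and Spurious Fit

Let $r(p)$ be the sample correlation of $\hat c_1(p)$ and $\hat c_2(p)$. A mild failure occurs already for a weak drift,

$$
Y_{i,t}=\sqrt{12v}\,t/n+\varepsilon_{i,t},
$$

with $v>0$ and independent standard normal errors. The sample covariance matrix of a series and its lags tends to $I+v\mathbf 1\mathbf 1'$, so each fitted coefficient tends to $v/(1+pv)$. The share of the cycle's variance due to the drift, and with it $r(p)$, tends to

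$$
\frac{v}{(1+pv)(1+(p+1)v)}=\frac1{1+pv}-\frac1{1+(p+1)v}. \tag{2}
$$

This is positive for every $p$, and it sums to one over $p\ge0$. The failure can also be complete.

**Proposition 1.** *Let $h\ge1$, $p\ge2$, $n\ge p+2$, and $\epsilon>0$. There is a process with stationary increments for which two independent copies give $\mathbb E\,r(p)^2>1-\epsilon$. For this process, AIC and BIC both select $p$ among the orders $1,\dots,p$.*

These processes depend on $n$, so they do not contradict Hamilton's consistency theorem. They show that no sample size makes a fixed order safe against all trends.

## 3 Randomized Lag Orders

### 3.1 Procedure

Fix a largest order $P$.

**Step 1.** Draw $p_1,\dots,p_{N+1}$ independently and uniformly from $\{1,\dots,P\}$, independently of the data.

**Step 2.** Apply the Hamilton filter of order $p_i$ to unit $i$.

**Step 3.** Fit the weights to the resulting cycles and form the SBC counterfactual as before.

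### 3.2 Theoretical Results

We begin with the case in which all fit is spurious.

**Assumption 1.** The increments $(\Delta Y_{1,t})_{t\in\mathbb Z}$ are strictly stationary and independent of the donors. The matrix $Z$ is a function of the donors' data and of any independent randomization.

The treated series may have drift, long memory, infinite variance, recurrent level shifts, or switching growth regimes. Its law may depend on $n$. The donors, and the filter applied to them, are unrestricted. We write $\mathbb E_Z$ for expectation given the donors and their randomization.

**Theorem 1.** *(i) Under Assumption 1,*

$$
\sum_{p\ge0}\mathbb E_Z\,R^2(p)\le hN,\qquad
\sum_{p\ge0}\mathbb E_Z\frac{\hat w(p)\hat w(p)'}{\hat\sigma_1^2(p)}\preceq h\,\hat\Sigma^{-1}.
$$

*(ii) Both are equalities if, in addition, $h=1$ and $[Y_1]_0,\dots,[Y_1]_{n-2}$ are almost surely linearly independent. The latter holds whenever the increments have joint densities.*

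*(iii) Let $Y_1$ be any real sequence, and let $R^2(k,p)$ be the fit when $Y_{1,t}$ is replaced by $Y_{1,t+k}$. For any $Z$ and any set $\mathcal K$ of $K$ consecutive integers,*

$$
\frac1{KP}\sum_{k\in\mathcal K}\sum_{p=1}^PR^2(k,p)\le hN\Big(\frac1K+\frac1P\Big).
$$

By part (i), at most $hN/\epsilon$ lag orders have expected spurious fit above $\epsilon$. For the procedure of Section 3.1, the contribution of irrelevant donors to the counterfactual satisfies

$$
\mathbb E_Z\frac{(\hat w(p_1)'z_t)^2}{\hat\sigma_1^2(p_1)}\le\frac hP\,z_t'\hat\Sigma^{-1}z_t .
$$

This is the textbook least-squares variance formula with $P/h$ in place of the sample size.

Part (iii) involves no probability model, so it also covers explosive paths and deterministic breaks. A good fit between trending levels typically survives a misdating of one series. After filtering, no fit can survive many misdatings at many lag orders.

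The inequalities extend to series with stationary $d$-th differences if the Hamilton regression includes a polynomial in time of degree $d-1$. The proof is unchanged once $[x]_k$ denotes the residual from that polynomial.

One might hope to do better than a random draw by inspecting the data. In the worst case this is impossible. A *lag rule* is any choice $\hat p\in\{1,\dots,P\}$ for the treated unit, possibly randomized and possibly depending on all the data.

**Theorem 2.** *Fix $h$ and $N$. As $P\to\infty$,*

$$
\inf_{\hat p}\ \sup\ \mathbb E\,R^2(\hat p)=(1+o(1))\frac{hN}{P},
$$

*where the supremum is over $n$ and all laws satisfying Assumption 1. The uniform draw gives at most $hN/P$ for every $P$.*

A researcher who prefers a deterministic rule can take the order with the $\lceil P/2\rceil$-th smallest fit. At least half of the fits are no smaller, so this rule has $\mathbb E\,R^2(\hat p)\le2hN/P$.

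### 3.3 Discussion of a Common Lag Order

In practice all units are filtered with the same $p$. The donors' cycles then change with $p$, and two units can leak the same component at every order. The damage depends on how far additional lags reduce the residual variance. Define

$$
\Lambda=\max_{i=1,2}\mathbb E\log\frac{\hat\sigma_i^2(1)}{\hat\sigma_i^2(P)},
\qquad
\psi(\theta)=\begin{cases}\theta\log(e/\theta),&0<\theta\le1,\\ 1,&\theta>1.\end{cases}
$$

If the ratio of residual variances is bounded by a power of $n$, then $\Lambda=O(\log n)$.

**Theorem 3.** *Let $Y_1$ and $Y_2$ be independent, with strictly stationary increments.*

*(i) If the residual variances are almost surely positive and $\Lambda<\infty$, then*

$$
\frac1P\sum_{p=1}^P\mathbb E\,r(p)^2\le6\,\psi\Big(\frac{h(1+\Lambda)}P\Big).
$$

*(ii) For all integers $h\le m\le P$ there is such a pair for which, whenever $n\ge10^4P^2$,*

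$$
\Lambda\le\frac{28P}m\qquad\text{and}\qquad\mathbb E\,r(p)^2\ge\frac1{3m}\quad\text{for every }p\le P.
$$

*(iii) Fix $h$ and $A>0$. The average in (i) tends to zero uniformly over pairs with $\Lambda\le A\log n$ if and only if $P/\log n\to\infty$.*

With separate draws, Theorem 1 bounds the mean squared correlation by $h/P$ whatever $\Lambda$ is. With a common draw, fixed $h$, and $28\le\Lambda\le P$, the worst case is of order $\Lambda/P$ up to a logarithmic factor.

### 3.4 A Ridge Regression Perspective

The SBC is meant for economies with their own trends and a shared cycle. We now allow for both.

**Assumption 2.** $Y_{i,t}=\tau_{i,t}+g_{i,t}+s_{i,t}$, where $\tau_1,\dots,\tau_{N+1}$, $g=(g_i)$, and $s=(s_i)$ are mutually independent, and:

(i) each $\tau_i$ has strictly stationary increments;

(ii) $\sum_t\mathbb E(\Delta g_{i,t})^2\le n\gamma^2$, where the sum covers all pre-treatment dates used;

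(iii) $s$ is a centered stationary Gaussian vector process, and each $s_i$ has spectral density between $1$ and $\kappa$, normalized so that unit-variance white noise has density one.

The unit-specific trends $\tau_i$ may have any size. The slow components $g_i$ may be arbitrarily dependent across units. The process $s$ carries the common cycle and needs no factor structure.

Write $\hat c_i=\hat c_i(p_i)$ and $\hat\sigma_i=\hat\sigma_i(p_i)$. The weights minimize

$$
\hat Q(w)=\frac1n\Big|\hat c_1-\sum_{i\ge2}w_i\hat c_i\Big|^2 .
$$

Let $Q_s(w)$ be the population variance of $a_1(L)s_{1,t}-\sum_{i\ge2}w_ia_i(L)s_{i,t}$, computed for fixed filters and then evaluated at $a_i=\hat a_i$.

**Theorem 4.** *Fix $h$ and $N$, and let everything else vary with $n$. Suppose Assumption 2 holds and*

$$
\epsilon_n=P^{-1/2}+\kappa Pn^{-1/2}+\gamma P^{3/2}\to0 .
$$

*For the procedure of Section 3.1 there are random numbers $d_i\ge0$ such that, uniformly in $w\in\mathbb R^N$,*

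$$
\hat Q(w)=Q_s(w)+d_1+\sum_{i\ge2}d_iw_i^2+O_p(\epsilon_n)\Big(\hat\sigma_1+\sum_{i\ge2}|w_i|\hat\sigma_i\Big)^2 .
$$

*The same holds for one uniform draw shared by all units, with $P^{-1/2}$ replaced by $\psi(h(1+\bar\Lambda)/P)^{1/2}$, where $\bar\Lambda=\max_i\mathbb E\log(\kappa+|[\tau_i+g_i]_0|^2/n)$.*

The number $d_i$ measures the trend left in unit $i$'s cycle, and it need not be small. The theorem says that these leftovers do not match one another. Beyond shaping the filters, they act only as a ridge penalty, the role that stationary idiosyncratic noise plays in Ferman and Pinto (2021). Since the expansion is uniform in $w$, it applies under any constraint on the weights. It does not require the filter to estimate a stationary cycle consistently.

Common Gaussian $I(1)$ components are covered too, whether cointegrated or not. Suppose their increments have spectral density matrix $F$, with diagonal entries bounded above and, after rescaling, at least $4$. Split the increments into independent parts with densities $\chi F$ and $(1-\chi)F$, where $\chi(\omega)=\min\{1,P^8|1-e^{\mathrm i\omega}|^2\}$. The first part is $\Delta s$ for an $s$ with $\kappa=O(P^8)$. The second is $\Delta g$ with $\gamma=O(P^{-2})$. Hence $\epsilon_n\to0$ if $P\to\infty$ slowly enough.

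## 4 Least Favorable Designs

Three models give the lower bounds. For points $\zeta$ on the unit circle, *random phases* $\xi_\zeta$ are uniform on the circle and independent across conjugate pairs, with $\xi_{\bar\zeta}=\bar\xi_\zeta$. The phase $\xi_{-1}$ is a fair sign. Any sum of the terms $\xi_\zeta\zeta^t$, with equal real amplitudes at conjugate points, is real and strictly stationary.

**Model 1: A distracted filter (Proposition 1).** Take $p$ distinct points on the unit circle near $-1$, closed under conjugation, and set

$$
Y_t=t+M\sum_\zeta\xi_\zeta\zeta^t .
$$

For large $M$, the filter spends all its lags on the oscillation and lets the drift through.

**Model 2: Periodic level shifts (Theorem 2).** Let $K=P+h$, and let $U$ be uniform on $\{0,\dots,2K-1\}$. Set

$$
Y_{1,t}=t+X_t,\qquad X_t=\tfrac12(-1)^{\lfloor(t-U)/K\rfloor}.
$$

The donors are $\cos(\omega_jt)$, with $\omega_j=\pi(2j-1)/K$ for $j=1,\dots,N$, each filtered with one lag. In large samples all $P$ orders give the same treated cycle, and together they nearly exhaust the budget.

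**Model 3: Layered oscillations (Theorem 3).** Let $K=\lfloor(h+P-1)/(2m)\rfloor+1$. For $0\le k<K$, let $x_k$ be the fractional part of $k\sqrt2$, and put

$$
\mu_k=10^{-6k}\prod_{j<k}(x_k-x_j)^{-2},\qquad
\mathcal Z_k=\{\zeta:\zeta^m+\zeta^{-m}=x_k\}.
$$

Each layer $\mathcal Z_k$ consists of $2m$ points on the unit circle. The two units are independent copies of

$$
Y_t=\sum_{k<K}\sqrt{\frac{\mu_k}{2m}}\sum_{\zeta\in\mathcal Z_k}\xi_\zeta\zeta^t .
$$

Whenever the filter removes one layer, it exposes the next in both units.

## 5 Conclusion

Regression on a series' own lags redistributes spurious fit across lag orders, and the total is at most $hN$. Randomizing the order turns this fact into a guarantee for the synthetic business cycle that needs no parametric model of the trends.

Three limitations remain. The bound $hN/P$ is informative only when $P>hN$, so it does not certify applications with thirty annual observations and a dozen donors. Theorem 4 describes the fitting criterion and does not supply a confidence interval for the treatment effect. Finally, although the threshold in Theorem 3(iii) is exact, we do not know whether the logarithm in $\psi$ is necessary.

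## References

Ernst, P. A., L. A. Shepp, and A. J. Wyner (2017). Yule's "nonsense correlation" solved! *Annals of Statistics* 45, 1789–1809.

Ferman, B. and C. Pinto (2021). Synthetic controls with imperfect pretreatment fit. *Quantitative Economics* 12, 1197–1221.

Granger, C. W. J. and P. Newbold (1974). Spurious regressions in econometrics. *Journal of Econometrics* 2, 111–120.

Hamilton, J. D. (2018). Why you should never use the Hodrick–Prescott filter. *Review of Economics and Statistics* 100, 831–843.

Hamilton, J. D., X. Ma, and J. Xi (2026). Principal component analysis for a mix of stationary and nonstationary variables. arXiv:2608.23732.

Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

Haugh, L. D. (1976). Checking the independence of two covariance-stationary time series: A univariate residual cross-correlation approach. *Journal of the American Statistical Association* 71, 378–385.

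Hong, Y. (1996). Testing for independence between two covariance stationary time series. *Biometrika* 83, 615–625.

Liu, Z. and Y. Xu (2026). The harmonic synthetic control method. arXiv:2605.20359.

Masini, R. and M. C. Medeiros (2022). Counterfactual analysis and inference with nonstationary data. *Journal of Business & Economic Statistics* 40, 227–239.

Phillips, P. C. B. (1986). Understanding spurious regressions in econometrics. *Journal of Econometrics* 33, 311–340.

Shi, Z., J. Xi, and H. Xie (2025). A synthetic business cycle approach to counterfactual analysis with nonstationary macroeconomic data. arXiv:2505.22388.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society.

Wang, C. S.-H. and C. M. Hafner (2018). A simple solution of the spurious regression problem. *Studies in Nonlinear Dynamics & Econometrics* 22(3).

Yuan, A. E. and W. Shou (2024). A rigorous and versatile statistical test for correlations between stationary time series. *PLOS Biology* 22(8).

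Yule, G. U. (1926). Why do we sometimes get nonsense-correlations between time-series? *Journal of the Royal Statistical Society* 89, 1–63.

## Appendix A. Proofs for Theoretical Results

We start with three lemmas. For vectors $(v_k)_{k\in\mathbb Z}$ in a real Hilbert space, let $u(k,p)$ be the residual of $v_k$ on $v_{k-h},\dots,v_{k-h-p+1}$, scaled to unit length if it is nonzero.

**Lemma A.1.** *(i) For every integer $b$ and every vector $x$,*

$$
\sum_{p\ge0}\langle u(b+h+p-1,p),x\rangle^2\le h\|x\|^2 .
$$

*(ii) If $p<q$ and the unscaled residuals of $v_0$ have lengths $\rho_p\ge\rho_q>0$, then $\|u(0,p)-u(0,q)\|^2\le\log(\rho_p^2/\rho_q^2)$.*

*Proof.* (i) Let $F_p=\operatorname{span}(v_b,\dots,v_{b+p-1})$. The vector $u(b+h+p-1,p)$ lies in $F_{p+h}$ and is orthogonal to $F_p$. Two such vectors are therefore orthogonal when their orders differ by at least $h$. Apply Bessel's inequality within each residue class of $p$ modulo $h$.

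(ii) The regressor spaces are nested, so the inner product of the unscaled residuals is $\rho_q^2$. The squared distance is then $2(1-\rho_q/\rho_p)\le2\log(\rho_p/\rho_q)$. ∎

**Lemma A.2.** *Let two positive semidefinite forms satisfy $|\langle a,b\rangle_1-\langle a,b\rangle|\le\eta\|a\|\|b\|$. Let $a^*$ minimize $\|\cdot\|$ and $\hat a$ minimize $\|\cdot\|_1$ over the same affine set. Then $\|a^*\|\le\|\hat a\|$ and $\|\hat a-a^*\|\le\eta\|\hat a\|$.*

*Proof.* The first claim is the minimality of $a^*$. For $d=\hat a-a^*$, the first-order conditions give $\langle a^*,d\rangle=0=\langle\hat a,d\rangle_1$. Hence $\|d\|^2=\langle\hat a,d\rangle-\langle\hat a,d\rangle_1\le\eta\|\hat a\|\|d\|$. ∎

**Lemma A.3.** *Let $x_1,\dots,x_P$ be random vectors in $\mathbb R^n$ with $|x_p|\le1$, and put $M_p=\mathbb E\,x_px_p'$. Suppose $\sum_pM_p\preceq hI$. Suppose also that $\mathbb E|x_p-x_q|^2\le\lambda_p-\lambda_q$ for $p<q$, where $\lambda_1-\lambda_P\le\Lambda$. Then*

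$$
\frac1P\sum_p|M_p|_F^2\le6\psi(\theta),\qquad\theta=h(1+\Lambda)/P .
$$

*Proof.* The argument is a real interpolation. Since $|M_p|_F\le1$, we may assume $\theta\le1$. Define $U_p:\mathbb R^n\to L^2$ by $U_pv=v'x_p$, so that $U_p^*U_p=M_p$. Let $s_{p,j}$ be its singular values, and set

$$
D(t)=\sum_{p,j}(s_{p,j}-t)_+^2 .
$$

We have $D(t)\le\sum_p\operatorname{tr}M_p\le P$.

For $h/P\le t^2\le1$, put $m=\lceil h/t^2\rceil\le\min(P,2h/t^2)$. Partition $\{1,\dots,P\}$ into intervals $\mathcal B$ with lengths in $[m,2m)$. Let $\bar U$ be the average of $U_p$ over $\mathcal B$. Convexity gives $\|\bar U\|_{\rm op}^2\le h/m\le t^2$. Evaluating $U_p-\bar U$ at the right singular vectors of $U_p$ then gives

$$
\sum_j(s_{p,j}-t)_+^2\le\|U_p-\bar U\|_{\rm HS}^2 .
$$

Moreover,

$$
\sum_{p\in\mathcal B}\|U_p-\bar U\|_{\rm HS}^2
=\frac1{|\mathcal B|}\sum_{p<q\text{ in }\mathcal B}\mathbb E|x_p-x_q|^2
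\le\frac{|\mathcal B|}4(\lambda_{\min\mathcal B}-\lambda_{\max\mathcal B}),
$$

because each decrement of $\lambda$ is counted at most $|\mathcal B|^2/4$ times. Summing over the intervals gives $D(t)\le m\Lambda/2\le h\Lambda/t^2$.

Finally, $s^4=12\int_0^s(s-t)^2t\,dt$. Splitting the integral at $\sqrt\theta$ yields

$$
\sum_p|M_p|_F^2=12\int_0^1D(t)\,t\,dt\le6P\theta+6h\Lambda\log(1/\theta)\le6P\psi(\theta).\qquad∎
$$

**Proof of Proposition 1.** Use Model 1. Exactly one filter of order $p$ vanishes at the chosen points. It is $a^\circ(z)=1-z^h\rho(z)$, where $\rho$ has degree below $p$ and interpolates $z^{-h}$. As the points approach $-1$, $\rho$ tends to the Taylor polynomial

$$
(-1)^h\sum_{j<p}\binom{h+j-1}{j}(1+z)^j .
$$

This has degree exactly $p-1$ and absolute value at least $3$ at $z=1$. Fix the points so close to $-1$ that $a^\circ(1)\ne0$ and $\deg\rho=p-1$.

Let $\mathcal S$ be the real span of the demeaned sinusoids. The sequences $1$, $t$, and $\zeta^t$ are independent solutions of a linear recurrence of order $p+2\le n$. Hence $\dim\mathcal S=p$ and $[t]_0\notin\mathcal S$.

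The cycle lies in $\mathcal S\oplus\mathbb R[t]_0$. It is nonzero, since only $a^\circ$ removes the sinusoids and $a^\circ(1)\ne0$. It is orthogonal to the $p$ regressors. After division by $M$, these converge as $M\to\infty$ to a basis of $\mathcal S$, by the Vandermonde determinant. The normalized cycle therefore converges, up to sign, to the fixed unit vector of $\mathcal S\oplus\mathbb R[t]_0$ orthogonal to $\mathcal S$. Dominated convergence gives $\mathbb E\,r(p)^2\to1$.

Using $a^\circ$ shows that $\hat\sigma_i^2(p)$ is bounded in $M$. For filters of lower order, the vectors $(a(\zeta))_\zeta$ form a closed affine set that omits zero. Their residual variance is thus at least a constant times $M^2$, uniformly in the phases. For large $M$, both criteria select $p$. ∎

**Proof of Theorem 1.** Take $v_k=[Y_1]_k$, and let $\Pi$ be the projection onto the columns of $Z$. Then

$$
R^2(k,p)=|\Pi u(k,p)|^2,\qquad\frac{\hat w(p)}{\hat\sigma_1(p)}=\sqrt n\,(Z'Z)^{-1}Z'u(0,p). \tag{A.1}
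$$

(i) Because $v_k$ is demeaned, it is a fixed function of the increments within its window. The sequence $(v_k)$ is therefore strictly stationary and independent of the donors. In particular $u(0,p)$ has the law of $u(h+p-1,p)$. With $M_p=\mathbb E\,u(0,p)u(0,p)'$, Lemma A.1(i) at $b=0$ gives

$$
\sum_{p\ge0}M_p\preceq hI. \tag{A.2}
$$

By (A.1), the two sums in the theorem equal

$$
\operatorname{tr}\Big(\Pi\sum_pM_p\Big)\quad\text{and}\quad n(Z'Z)^{-1}Z'\Big(\sum_pM_p\Big)Z(Z'Z)^{-1}.
$$

Both bounds follow from (A.2).

(ii) For $h=1$, the vectors $u(p,p)$ with $0\le p\le n-2$ are the Gram–Schmidt orthonormalization of $v_0,\dots,v_{n-2}$. They form a basis of $\mathbf 1^\perp$, and the later ones vanish. Thus $\sum_pM_p$ is the projection onto $\mathbf 1^\perp$, which contains the columns of $Z$.

Differencing maps $v_0,\dots,v_{n-2}$ to the columns of a square Hankel matrix of increments. Its determinant is a nonzero polynomial in those increments, so it is almost surely nonzero when they have a joint density.

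(iii) The index $b=k-h-p+1$ takes $K+P-1$ values. For each $b$, apply Lemma A.1(i) to an orthonormal basis of the range of $\Pi$. This bounds the sum of the corresponding $R^2(k,p)$ by $hN$. ∎

**Proof of Theorem 2.** The upper bound follows from Theorem 1(i). For the lower bound, use Model 2 with $K>h(2N-1)$. Fix $U$ and $p\le P$, and let $n\to\infty$.

For a polynomial $a$ of degree below $K$, let $V(a)$ be the mean square of $a(L)X$ over a period. The sequence $\Delta X$ consists of spikes $\pm1$ spaced $K$ apart. Hence $q(L)\Delta X$ has mean square $|q|^2/K$ whenever $\deg q<K$. In particular $V$ is positive definite.

Put $\beta=a(1)|[t]_0|/\sqrt n$. The sample correlation of $t$ with each lag of $X$ tends to zero. Uniformly in $a$, therefore,

$$
\frac1n|[a(L)Y_1]_0|^2=\beta^2+V(a)+o(1)(\beta^2+|a|^2).
$$

The filter $1-z^h$ has $\beta=0$ and $V=h/K$. It follows that $\hat a$ and $\hat\beta$ are bounded, that $\hat a(1)\to0$, and that $\limsup\{\hat\beta^2+V(\hat a)\}\le h/K$.

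Any limit point of $\hat a$ has the form $(1-z)q(z)$ with $q_0=\dots=q_{h-1}=1$. Its value of $V$ is $|q|^2/K\ge h/K$, with equality only at $1-z^h$. Thus $\hat a\to1-z^h$ and $\hat\beta\to0$.

For every $p\le P$, the treated cycle therefore approaches $X_t-X_{t-h}$ in sample mean square. This sequence equals one on $\{U,\dots,U+h-1\}$, equals zero on $\{U+h,\dots,U+K-1\}$, and changes sign under a shift by $K$. Donor $j$'s cycle approaches

$$
\cos(\omega_jt)-\cos(h\omega_j)\cos(\omega_j(t-h))=-\sin(h\omega_j)\sin(\omega_j(t-h)).
$$

These limits are nonzero and mutually orthogonal, because $0<h\omega_j<\pi$.

Let $H_j=\sum_{l<h}e^{\mathrm i\omega_jl}$. The limiting covariance of the treated cycle with $\sqrt2\sin(\omega_j(t-h))$ is $(\sqrt2/K)\operatorname{Im}(e^{\mathrm i\omega_j(U-h)}H_j)$. Since $\mathbb E\,e^{2\mathrm i\omega_jU}=0$, its mean square is $|H_j|^2/K^2$. Dividing by the cycle's variance $h/K$ gives

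$$
\lim_{n\to\infty}\mathbb E\min_{1\le p\le P}R^2(p)=\frac1{hK}\sum_{j=1}^N|H_j|^2 .
$$

As $P\to\infty$, we have $|H_j|\to h$ and $K/P\to1$. No rule does better than the minimum over $p$. ∎

**Proof of Theorem 3.** Let $u_{i,p}$ be the normalized cycle, and let $M_{i,p}=\mathbb E\,u_{i,p}u_{i,p}'$. Independence gives

$$
\mathbb E\,r(p)^2=\operatorname{tr}(M_{1,p}M_{2,p})\le\tfrac12\big(|M_{1,p}|_F^2+|M_{2,p}|_F^2\big), \tag{A.3}
$$

with equality when the units have the same law.

(i) Apply Lemma A.3 with $\lambda_p=\mathbb E\log(\hat\sigma_i^2(p)/\hat\sigma_i^2(P))$. Its hypotheses are (A.2) and Lemma A.1(ii).

(ii) Use Model 3, and note that $Km\le2P$. Let $\mu$ put mass $\mu_k/(2m)$ at each point of $\mathcal Z_k$, and write $\|a\|^2=\int|a|^2d\mu$.

*Step 1: separation.* Let $j\ge1$, and let $l$ be the integer nearest to $j\sqrt2$. Then

$$
|j\sqrt2-l|=\frac{|2j^2-l^2|}{j\sqrt2+l}\ge\frac1{4j}.
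$$

Any $d+1$ consecutive $x_k$ are therefore $1/(4d)$-separated. If $d_1$ of the points $x_k,\dots,x_{k+d-1}$ lie below $x_{k+d}$, then

$$
\prod_{j=k}^{k+d-1}|x_{k+d}-x_j|\ge\frac{d_1!\,(d-d_1)!}{(4d)^d}\ge\frac{d!}{(8d)^d}\ge(8e)^{-d}. \tag{A.4}
$$

*Step 2: the population residual lies mostly in one layer.* The measure $\mu$ is invariant under multiplication by $m$-th roots of unity. Monomials whose exponents differ modulo $m$ are thus orthogonal. Since $m\ge h$, a filter $a^*$ of order $p$ that minimizes $\|a\|$ can be taken to be a polynomial in $z^m$, with free coefficients in degrees $1,\dots,d$, where $d=\lfloor(h+p-1)/m\rfloor$.

Let $\nu$ be the image of $\mu$ under $z\mapsto z^m$. It has mass $\mu_k/2$ at each of $e^{\pm\mathrm i\phi_k}$, where $2\cos\phi_k=x_k$. Reversing coefficients gives $|a^*(z)|=|\Phi(z^m)|$ on the circle, where $\Phi$ is the monic orthogonal polynomial of degree $d$ for $\nu$.

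Work in the real Hilbert space of functions in $L^2(\nu)$ with $f(\bar z)=\overline{f(z)}$. Let $E_k$ be the plane of functions supported on the $k$-th pair of points. Put

$$
G_k(z)=\prod_{j<k}(z^2-x_jz+1),\qquad\text{so that}\qquad|G_k(e^{\pm\mathrm i\phi_l})|=\prod_{j<k}|x_l-x_j|.
$$

For a real polynomial $\ell(z)=\alpha+\beta z$, the value $|\ell|^2$ at every support point lies between $\frac12(\alpha^2+\beta^2)$ and $\frac32(\alpha^2+\beta^2)$. The function $G_k\ell$ vanishes on the pairs before $k$. Its $E_k$ component has norm $10^{-3k}|\ell(e^{\mathrm i\phi_k})|$. By (A.4), its $E_{k+j}$ component is at most $\sqrt3\,(8e/1000)^j$ times as large.

Define a linear map $B$ by sending each $y\in E_k$ to the unique $G_k\ell$ whose $E_k$ component is $y$. Summing over block subdiagonals gives

$$
\|B-I\|\le\sqrt3\sum_{j\ge1}(8e/1000)^j<0.04 .
$$

The map $B$ takes $E_0\oplus\dots\oplus E_{k-1}$ onto the polynomials of degree below $2k$.

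Now let $k=\lfloor d/2\rfloor<K$. Dividing $\Phi$ by $G_k$ gives $\Phi=B(f+y)$, with $f\in E_0\oplus\dots\oplus E_{k-1}$, $y\in E_k$, and $By=G_k\ell$ for a monic $\ell$. Since $\Phi\perp Bf$,

$$
\|f\|^2=\langle(I-B^*B)(f+y),f\rangle\le0.0816\,\|f+y\|\|f\| .
$$

Together with $\|\Phi\|\ge0.96\|f+y\|$, this yields

$$
\|\Phi-y\|\le0.1216\|f+y\|\le0.13\|\Phi\|,\qquad\|\Phi\|\ge0.96\|y\|\ge\tfrac12\,10^{-3k}. \tag{A.5}
$$

Thus the part of $a^*$ outside $\mathcal Z_k$ has norm at most $0.13\|a^*\|$. Also $\|1\|\le1.04$.

*Step 3: the sample residual.* We have $|\phi_k-\phi_l|\ge|x_k-x_l|/2$. The points of $\bigcup_k\mathcal Z_k\cup\{1\}$ are therefore separated in angle by at least $1/(8Km)\ge1/(16P)$. For distinct such points,

$$
\Big|\frac1n\sum_{t\in\mathcal T}(\zeta/\zeta')^t\Big|\le\frac{16\pi P}n .
$$

There are at most $4P$ vectors $[\zeta^t]_0/\sqrt n$. Their Gram matrix differs from the identity by at most $32\pi P/n$ in each entry. It thus differs by at most $128\pi P^2/n<0.05$ in operator norm.

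Lemma A.2 applies with $\eta=0.05$, for every realization of the phases. The part of $\hat a$ outside $\mathcal Z_k$ then has norm at most $0.18\|\hat a\|$. Let $\Pi_k$ project onto the demeaned real sinusoids of layer $k$, a space of dimension $2m$. Then

$$
|(I-\Pi_k)u_{1,p}|\le0.18\sqrt{1.05/0.95}<0.2 .
$$

Hence $\operatorname{tr}(\Pi_kM_{1,p})\ge0.96$. By (A.3) and the Cauchy–Schwarz inequality,

$$
\mathbb E\,r(p)^2=|M_{1,p}|_F^2\ge\frac{0.96^2}{2m}>\frac1{3m}.
$$

Finally, (A.5) gives

$$
\frac{\hat\sigma_i^2(1)}{\hat\sigma_i^2(P)}\le\frac{1.05\cdot1.04^2}{0.95\cdot10^{-6(K-1)}/4}\le10^{6K},
$$

so $\Lambda\le14K\le28P/m$.

(iii) Sufficiency follows from (i). Suppose instead that $P\le C\log n$ along a subsequence. Apply (ii) with largest order $\lfloor C\log n\rfloor$ and $m=\max(h,\lceil28C/A\rceil)$. For large $n$ this gives $\Lambda\le A\log n$, while every term of the average is at least $1/(3m)$. ∎

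**Proof of Theorem 4.** For $k\in\{0,h,\dots,h+P-1\}$, let $X_i$, $S_i$, and $D_i$ have the respective columns

$$
[\tau_i]_{-k}+[g_i]_0,\qquad[s_i]_{-k},\qquad[g_i]_{-k}-[g_i]_0 .
$$

With $W_i=X_i+S_i+D_i$, we have $\hat c_i=W_i\hat a_i$. Let $\Gamma_{ij}=(\mathbb E\,s_{i,-k}s_{j,-l})_{k,l}$, and define

$$
\|a\|_i^2=|X_ia|^2+n\,a'\Gamma_{ii}a\ \ge\ n|a|^2 .
$$

*Step 1: approximating the Gram matrices.* By the Gaussian fourth-moment formula, each entry of $S_i'S_j/n-\Gamma_{ij}$ has mean square $O(\kappa^2/n)$. The Frobenius norm of this matrix is thus $O_p(\kappa P/\sqrt n)$.

The projection $\Pi_i$ onto the columns of $X_i$ is independent of $s$ and has rank at most $P+1$. Hence $\mathbb E|\Pi_iS_j|_F^2\le\kappa(P+1)^2$, and $|a'X_i'S_jb|\le|X_ia|\,|\Pi_iS_j|_F\,|b|$.

Each column of $D_i$ is a sum of at most $P+h$ vectors of increments, so $\mathbb E|D_i|_F^2\le n\gamma^2(P+1)(P+h)^2$.

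These three bounds give a random $\delta=O_p(\kappa Pn^{-1/2}+\gamma P^{3/2})$ such that, for all $i,j,a,b$,

$$
\big|a'(W_i'W_j-X_i'X_j-n\Gamma_{ij})b\big|\le\delta\|a\|_i\|b\|_j . \tag{A.6}
$$

Let $a^*_{i,p}$ minimize $\|a\|_i$ among filters of order $p$. Lemma A.2 gives $\|\hat a_i-a^*_{i,p_i}\|_i\le\delta\|\hat a_i\|_i$.

*Step 2: the conservation law for leftover trends.* Condition on $g$. In $\mathbb R^n\oplus L^2$, take

$$
v_k=\big([\tau_i]_k+[g_i]_0,\ \sqrt n\,s_{i,k}\big),
$$

where $s_{i,k}$ is regarded as a fixed element of $L^2$. The first component of $u(0,p)$ is

$$
x_{i,p}=X_ia^*_{i,p}/\|a^*_{i,p}\|_i .
$$

The first components of the $v_k$ form a stationary sequence, and the second components have a Toeplitz Gram matrix. The law of the first component of $u(k,p)$ is therefore the same for all $k$. Lemma A.1(i) gives $\sum_p\mathbb E[x_{i,p}x_{i,p}'\mid g]\preceq hI$. These vectors are conditionally independent across units and have length at most one. For separate draws and $i\ne j$, it follows that

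$$
\mathbb E(x_{i,p_i}'x_{j,p_j})^2\le h/P .
$$

For a common draw, note that $\|a^*_{i,1}\|_i^2/\|a^*_{i,P}\|_i^2\le\kappa+|[\tau_i+g_i]_0|^2/n$. Apply Lemma A.1(ii), Lemma A.3, and the inequality in (A.3) conditionally on $g$. Since $\psi$ is concave and nondecreasing, the same expectation is at most $6\psi(h(1+\bar\Lambda)/P)$.

*Step 3: expanding the criterion.* For $i\ne j$, Steps 1 and 2 give

$$
|\hat a_i'X_i'X_j\hat a_j|\le\big(|x_{i,p_i}'x_{j,p_j}|+2\delta\big)\|\hat a_i\|_i\|\hat a_j\|_j=O_p(\epsilon_n)\|\hat a_i\|_i\|\hat a_j\|_j .
$$

By (A.6), $\|\hat a_i\|_i^2=(1+o_p(1))\,n\hat\sigma_i^2$. Set $d_i=|X_i\hat a_i|^2/n$. Using (A.6) once more,

$$
\hat c_i'\hat c_j/n=\hat a_i'\Gamma_{ij}\hat a_j+d_i\mathbf 1\{i=j\}+O_p(\epsilon_n)\hat\sigma_i\hat\sigma_j .
$$

Multiplying by $\beta_i\beta_j$, where $\beta=(1,-w')'$, and summing over $i$ and $j$ proves the theorem. ∎
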